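\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ini}{\mathrm{in}}

\begin{document}

\title{Positivity and Universality in Tropical Tree Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pachter and Sturmfels conjectured that flattenings describe the tropical
variety of the two-state general Markov model on a binary tree, and also its
positive part. This paper settles their conjecture. The description of the
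positive part is correct for every tree, and that of the full tropical variety
is correct only up to four leaves. Behind the failure lies a universality
theorem: every closed subvariety of a torus defined over $\Q$ is a monomial
image of a coordinate stratum of the two-state model, on every binary tree with
enough leaves. With three or more states, the positive points of such a variety
arise in the same way from non-negative tables. Hence, for three or more states
and large trees, no positive parameterization covers the positive tropical
variety. On a five-leaf tree with arbitrary observed alphabets, membership in
the tropical variety is NP-hard for two hidden states. Membership in its
positive part takes polynomial time for two hidden states and is
$\exists\R$-hard for three.
\end{abstract}

\section{Flattenings, Positivity, and Universality}

Problem 6 of Pachter and Sturmfels \cite{PS} asks for the tropical variety of a
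graphical model. This paper determines when that problem has a simple answer
for Markov models on trees. For trees with many leaves, the findings are these:

\textbf{(a) With two states, flattenings determine the positive tropical variety.}

\textbf{(b) With two states, the full tropical variety is universal.}

\textbf{(c) With three or more states, even the positive part is universal.}

\noindent The meaning of ``universal'' is made precise in Theorem \ref{main}.

Let $\tau$ be a rooted binary tree with $n\ge2$ leaves. Each interior node
carries a hidden variable with $l$ states, and leaf $i$ carries a letter
$\sigma_i$ from a finite alphabet. Each edge $(uv)$ has its own matrix of
unconstrained parameters. The \emph{$l$-state model} is the polynomial map $f$
with coordinates
\[ f_\sigma \;=\; \sum_h \prod_{(uv)} s^{(uv)}_{h_u h_v}, \]
where $h$ runs over all assignments of states that extend the word $\sigma$.
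If every alphabet has $l$ letters, this is the \emph{general Markov model}. We
write $I_f$ for the ideal of relations among the $f_\sigma$, and $V=V_l$ for its
complex zero set. An edge of $\tau$ divides the leaves into two \emph{sides},
and so turns a table $(p_\sigma)$ into a matrix, called a \emph{flattening}.

The \emph{tropical variety} $\T(I_f)$ consists of the tables $w$ for which the
initial ideal $\ini_w(I_f)$ contains no monomial. Its \emph{positive part}
$\T^+(I_f)$ consists of those for which $\ini_w(I_f)$ contains no non-zero
polynomial with positive coefficients. A polynomial map is \emph{positive} if
its coordinates are non-zero polynomials with positive coefficients. Its
\emph{tropical morphism} evaluates it in $(\min,+)$ arithmetic. A real matrix
has \emph{tropical rank} $\le2$ if, in each $3\times3$-submatrix, the least of
the six permutation sums occurs twice. It has \emph{Barvinok rank} $\le 2$ if its
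entries have the form $\min(\alpha_x+r_y,\,\alpha'_x+r'_y)$.

For the general Markov model with $l=2$, Conjecture 13 of \cite{PS} predicted
that the $3\times3$-minors of the flattenings generate $I_f$. Allman and Rhodes
\cite{AR} proved this. Its tropical companion, Conjecture 14 of \cite{PS}, makes
three assertions:
\begin{enumerate}
\item[1.] Every positive table in the image of $f$ has positive parameters.
\item[2.] $\T(I_f)$ is the set of tables whose flattenings have tropical rank $\le2$.
\item[3.] $\T^+(I_f)$ is the set of tables whose flattenings have Barvinok rank $\le2$.
\end{enumerate}
The first is already incompatible with the known inequalities for the model
\cite{ARSZ,ZS}. We know of no earlier answer to the other two.

\begin{thm}\label{conj}
Assertion 3 holds for every binary tree. Assertion 2 holds if and only if
$n\le4$, and Assertion 1 holds if and only if $n=2$. The set proposed in
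Assertion 2 has dimension at least $2^{n/3}$, whereas $\dim\T(I_f)\le 8n-8$.
\end{thm}

Our main result concerns what takes the place of Assertion 2. For a non-empty
set $S$ of words, the \emph{stratum} $V_S$ is the set of tables in $V$ whose
support is exactly $S$. Let $V_S^+$ be its set of non-negative real points, and
let $w_S$ be the table of Hamming distances to $S$.

By a \emph{system} $\E$ we mean a finite list of equations in $x_1,\ldots,x_r$,
each equating two non-empty sums of monomials with coefficient one. Repeated
monomials are allowed. The \emph{size} of $\E$ is its length when written
without exponents. Let $X$ be its solution set in $(\C^*)^r$. Every closed
subvariety of the torus defined over $\Q$ has this form.

\begin{thm}[{\bf Universality}]\label{main}
Fix $l\ge2$. For each system $\E$ there is a number $n_0$, bounded by a
polynomial in the size of $\E$, such that the statements below hold for the
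general Markov model on every binary tree with at least $n_0$ leaves. They also
hold for the $l$-state model on a binary tree with five leaves and suitable
alphabets of size at most $n_0$.
\begin{enumerate}
\item[(i)] There are a set $S$ and a Laurent monomial map $\phi$ with
$\phi(V_S)=X$, which has a regular section near each point of $X$. We have
$w_S\in\T(I_f)$ if and only if $X\ne\emptyset$. In that case the tropical variety
of $X$ is a linear image of the star of $\T(I_f)$ at $w_S$.
\item[(ii)] If $l\ge3$, there are a set $S$ and a Laurent monomial map $\phi$ with
$\phi(V_S^+)=X\cap\R_{>0}^r$. If $X$ has a positive point then
$w_S\in\T^+(I_f)$. The converse holds provided that $\E$ contains an equation
$x_1+\cdots+x_r=c$, with $c$ a positive integer, and has no non-negative
solution with a zero coordinate.
\end{enumerate}
\end{thm}

Two consequences locate the boundary between the simple and the universal cases.
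As usual, $\exists\R$ is the class of problems that reduce in polynomial time to
the solvability of polynomial equations over $\R$.

\begin{cor}\label{complexity}
Fix a binary tree with five leaves. The input consists of five alphabets and a
rational table $w$, listed entry by entry.
\begin{enumerate}
\item[(i)] For $l=2$, one can decide $w\in\T^+(I_f)$ in polynomial time.
\item[(ii)] For $l=2$, deciding $w\in\T(I_f)$ is at least as hard as the
solvability of polynomial equations over $\C$, and so is NP-hard. This is true
even for $0/1$-tables whose flattenings all have tropical rank $\le2$.
\item[(iii)] For $l=3$, deciding $w\in\T^+(I_f)$ is $\exists\R$-hard, even for
$0/1$-tables.
\end{enumerate}
\end{cor}

\begin{cor}\label{param}
For the general Markov model with $l=2$ on any binary tree, some positive
polynomial map sends a positive orthant onto the positive points of $V$, and its
tropical morphism has image $\T^+(I_f)$. For each $l\ge3$ and every binary tree
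with sufficiently many leaves, no positive polynomial map into $V$, in any
number of parameters, has either property.
\end{cor}

Universality theorems go back to Mn\"ev \cite{Mnev}. Kim and Roush \cite{KR} used
the incidence geometry of the plane to show that the tropical variety of
matrices of rank three is hard to recognize. For matrices of rank two there is
no such phenomenon \cite{DSS}. The point of Theorem \ref{main}(i) is that it
appears once rank two conditions are combined along a tree. Positive tropical
varieties of matrices are studied in \cite{ACY,BLS}, and the search for
parameterizations with a surjective tropical morphism is the subject of
\cite{DF}. We borrow two ideas. Encoding equations by relations among projective
transformations is in the spirit of Kapovich and Millson \cite{KM}. Passing
information between projectively equivalent convex polygons is in the spirit of
Richter-Gebert \cite{RG}.

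Theorem \ref{conj} is proved in Sections 2 and 3, Theorem \ref{main} in Sections
4 and 5, and the corollaries in Section 6.

\section{Supports and the Tropical Variety}

Let $K$ be the field of complex Puiseux series in $t$, and let $K_+$ be the set
of series with positive real leading coefficient. For an ideal $J$ of real
polynomials in $m$ unknowns, $\T(J)$ is the closure of the set of valuations of
zeros of $J$ in $(K^*)^m$ \cite[Theorem 3.2.3]{MS}. Likewise $\T^+(J)$ is the
closure of the set of valuations of zeros in $K_+^m$
\cite[Proposition 2.2]{SW}. We need four facts about the varieties $V_l$.

\begin{lem}\label{facts}
\begin{enumerate}
\item[(1)] Applying a linear map to the index of one leaf, possibly changing its
alphabet, sends $V_l$ into $V_l$.
\item[(2)] The flattenings of a table in $V_l$ have rank $\le l$. For $l=2$ the
converse holds.
\item[(3)] $V_l+V_{l'}\subseteq V_{l+l'}$.
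\item[(4)] The entrywise square of a table in $V_2$ lies in $V_3$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), absorb the linear map into the matrix on the pendant edge. A flattening
factors through the states of one hidden node, which bounds its rank. The
converse in (2) is \cite[Theorem 4]{AR} for binary alphabets. For larger
alphabets, keep at each leaf two letters whose slices span all its slices, and
use (1). Block matrices give (3).

For (4), recall that the sum-product algorithm computes $f_\sigma$ from vectors
$(m_0,m_1)$ by linear maps and coordinatewise products. These operations induce
operations of the same kind on the vectors $(m_0^2,m_0m_1,m_1^2)$. The weights
$(1,2,1)$ in the final square are absorbed into an edge at the root. Now take
closures.
\end{proof}

The next lemma turns questions about supports into tropical questions.

\begin{lem}\label{noise}
Setting the coordinates outside $S$ to zero maps the zero set of
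$\ini_{w_S}(I_f)$ in the complex torus onto $V_S$. In particular,
$w_S\in\T(I_f)$ if and only if $V_S\neq\emptyset$. If $V_S^+\ne\emptyset$ then
$w_S\in\T^+(I_f)$. If $w_S\in\T^+(I_f)$ then $I_f$ has a zero over $K$ with support
$S$ and non-zero entries in $K_+$.
\end{lem}

\begin{proof}
The table $w_S$ is non-negative and vanishes exactly on $S$. So setting the
unknowns outside $S$ to zero turns a polynomial either into its initial form or
into zero. Therefore each zero of $\ini_{w_S}(I_f)$, over $\C$ or over $K$, is
sent to a zero of $I_f$. If $w_S\in\T^+(I_f)$, then
$0\in\T^+(\ini_{w_S}(I_f))$, so this initial ideal has a zero with entries in
$K_+$. This gives the last claim.

Now take $p\in V_S$. At leaf $i$ apply the matrix $\mathrm{Id}+tN_i$, where $N_i$
has zero diagonal. The result is a zero of $I_f$ with entries
\begin{equation}\label{noisy}
\sum_{\rho\in S} t^{\,\mathrm{dist}(\sigma,\rho)}\,p_\rho
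\prod_{i:\,\sigma_i\ne\rho_i}(N_i)_{\sigma_i\rho_i}.
\end{equation}
Distinct words $\rho$ give distinct monomials in the entries of the $N_i$. For
generic $N_i$ the valuation is thus $w_S$, and the leading coefficients form a
zero of $\ini_{w_S}(I_f)$ lying over $p$. If $p\in V_S^+$, choose the off-diagonal
entries of the $N_i$ positive.
\end{proof}

Two elementary observations will be used repeatedly. First, a non-negative
matrix with at most one positive entry in each column has tropical rank $\le2$.
Indeed, number its rows $1,2,\ldots$, and put $b_j=i+t^u$ if column $j$ has the
positive entry $u$ in row $i$, and $b_j=0$ if it has none. The matrix is the
valuation of $(i-b_j)_{ij}$, which has rank $\le2$.

Second, suppose that a three-way table $P(a,\eta,b)$ has rank $\le d$ when
flattened with rows $a$, and also when flattened with columns $b$. Then
\begin{equation}\label{factor}
P(a,\eta,b)\;=\;\ell_a\,G_\eta\,q_b
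\end{equation}
for some row vectors $\ell_a$, $d\times d$-matrices $G_\eta$ and column vectors
$q_b$. This is because all slices $P(\cdot,\eta,\cdot)$ have their columns in
one space of dimension $\le d$, and their rows in another.

\begin{ex}\label{five}\rm
Take five binary leaves, with splits $12|345$ and $123|45$. Write a word as
$(a,\eta,b)$, where $a,b\in\{1,2,3,4\}$ stand for $\sigma_1\sigma_2$ and
$\sigma_4\sigma_5$, and $\eta=\sigma_3$. Let $w$ be the table with slices
\[ w(\cdot,0,\cdot)=\mathrm{diag}(1,1,1,1),\qquad
   w(\cdot,1,\cdot)=\mathrm{diag}(1,1,1,0). \]
Its flattenings have tropical rank $\le2$, by the first observation or because
they have two rows. Also $w=w_S$, where $S$ is the set of zeros of $w$.

Suppose that $P\in V_S$, and factor it as in (\ref{factor}) with $d=2$. The
principal $2\times2$-minors of $P(\cdot,0,\cdot)$ are non-zero. Hence $G_0$ is
invertible, the $q_b$ are pairwise independent, and $G_0q_a$ spans the kernel of
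$\ell_a$. The second slice makes $q_1,q_2,q_3$ eigenvectors of $G_0^{-1}G_1$, which
must therefore be scalar. Then $P(4,1,4)=0$, a contradiction. So
$w\notin\T(I_f)$. \qed
\end{ex}

The flattenings in this example do not detect that a projective transformation
of the line is determined by three points. Section 4 builds all of arithmetic
from that rigidity.

\section{Positivity with Two Hidden States}

In this section $l=2$, and the alphabets are arbitrary. We enlarge the model by
allowing two children to be dependent given their parent. Give a hidden bit
$h_v$ to every node other than the root, including the leaves. With $v'$ and
$v''$ denoting the children of $v$, and $o$ the root, define
\[ \tilde f_\sigma\;=\;\sum_h\; c^{\,o}_{h_{o'}h_{o''}}
\prod_{v\ne o\ \mathrm{interior}} c^{\,v}_{h_vh_{v'}h_{v''}}
\prod_{i\ \mathrm{leaf}} c^{\,i}_{h_i\sigma_i}. \]
The map $\tilde f$ is positive. Each of its flattenings factors through one bit,
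so its image lies in $V_2$. Let $\tilde g$ be its tropical morphism.

\begin{prop}\label{two}
The map $\tilde f$ sends the positive orthant onto the positive points of $V_2$.
The image of $\tilde g$ equals $\T^+(I_f)$, and this is the set of tables whose
flattenings have Barvinok rank $\le2$.
\end{prop}

\begin{proof}
We factor a table from the leaves upward, as in the hierarchical singular value
decomposition \cite{Gra}. Let $W$ be a single leaf, or a pair of sibling leaves
whose parent is not the root. Write $\sigma=(x,y)$, where $x$ is the part on $W$.

Let $p\in V_2$ be positive. As in \cite{CR}, the rows $p(x,\cdot)$ generate a
pointed cone of dimension $\le2$, so two of them, $\rho_0$ and $\rho_1$, generate
it. For small $\epsilon>0$ the vectors $p'(0,\cdot)=\rho_0-\epsilon\rho_1$ and
$p'(1,\cdot)=\rho_1-\epsilon\rho_0$ are positive, and
\[ p(x,y)\;=\;c_{0x}\,p'(0,y)+c_{1x}\,p'(1,y)\qquad\hbox{with all }c_{hx}>0. \]
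The table $p'$ lives on the tree in which $W$ is replaced by one binary leaf. It
arises from $p$ by a linear map in $x$, so its flattenings have rank $\le2$.
Apply this step to each leaf, and then to sibling pairs until two leaves remain.
This writes $p$ as a value of $\tilde f$ at positive parameters.

Next let $w$ be a table whose flattenings have Barvinok rank $\le2$. Up to an
additive constant, each row $w(x,\cdot)$ has the form
$\rho_\lambda=\min(r,\lambda+r')$, with fixed vectors $r,r'$ and a scalar
$\lambda$ depending on $x$. If $\lambda_0$ and $\lambda_1$ are the least and
greatest scalars that occur, then
\[ \rho_\lambda\;=\;\min\bigl(\rho_{\lambda_1},\;
   \lambda-\lambda_0+\rho_{\lambda_0}\bigr). \]
Thus two of the rows generate all rows tropically. These two rows form a
subtable whose flattenings again have Barvinok rank $\le2$. The same induction
shows that $w\in\mathrm{image}(\tilde g)$.

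Since $\tilde f$ is positive and maps into $V_2$, we have
$\mathrm{image}(\tilde g)\subseteq\T^+(I_f)$ by \cite[Theorem 2]{PS}. Finally,
$I_f$ contains the $3\times3$-minors of each flattening. The positive tropical
variety of the ideal of these minors is the set of matrices of Barvinok rank
$\le2$; see \cite[\S3]{PS} or \cite[Theorem 2.3]{ACY}. This closes the circle of
inclusions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conj}]
Assertion 3 is part of Proposition \ref{two}.

For $n\le3$ both sets in Assertion 2 are the whole space. For $n=4$ the assertion
says that the tropical variety of $4\times4$-matrices of rank $\le2$ consists of
the matrices of tropical rank $\le2$, which is proved in \cite{DSS}. For $n\ge5$
choose five leaves. They span the tree of Example \ref{five}. Extend the table
$w$ of that example so that it ignores the other leaves. This only repeats rows
and columns in the flattenings. Fixing the other leaves in a point of the new
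stratum would give a point of the old one, so $w\notin\T(I_f)$.

For the dimension, choose an edge with sides $L,R$ such that $n/3\le|L|\le|R|$,
and an injection $\iota:\{0,1\}^L\to\{0,1\}^R$. Consider all non-negative tables
supported on the $2^{|L|}$ words $(x,\iota(x))$. Every edge has a side containing
$L$ or $R$, and these words are distinct on that side. So all flattenings have
tropical rank $\le2$. On the other hand, $f$ has $8n-8$ parameters.

Assertion 1 for $n=2$ is \cite[Proposition 4]{PS}. For $n\ge3$ take
$p_\sigma=2+(-1)^{\sigma_1+\sigma_2+\sigma_3}$. It is a sum of two real product
tables, so it lies in the image of $f$. Positive parameters would make the law
of the first three bits a mixture of two product distributions. Their
covariances would be $\lambda(1-\lambda)\delta_i\delta_j$, where $\lambda$ is the
mixing weight and the $\delta_i$ are the differences of the means. The
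covariances vanish, so two of the $\delta_i$ vanish, and the three bits are
independent. For $p$ they are not.
\end{proof}

\section{Arithmetic with Projective Matchings}

We first rewrite a system so that its unknowns can avoid any finite set of values.

\begin{lem}\label{normal}
From $\E$ one can construct in polynomial time a list $\E'$ of equations
$y_iy_j=y_k$ and $y_i+1=y_j$ in unknowns $y_0,\ldots,y_N$ with these properties.
Every solution of $\E'$ in $(K^*)^{N+1}$ gives a solution $x_i=y_i/y_0$ of $\E$.
Conversely, there are rational functions $y_j(x,s)$ over $\Q$, with $y_0=s$ and
$y_i=sx_i$ for $1\le i\le r$, which for each $x\in X$ solve $\E'$ and are
non-constant in $s$.
\end{lem}

\begin{proof}
Let $\delta\ge1$ bound the degrees in $\E$. Substitute $x_i=y_i/y_0$, multiply
each equation by $y_0^\delta$, and add $y_0^{\delta+1}$ to both sides. Compute the
monomials by repeated multiplication. Compute each side by starting from
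$y_0^{\delta+1}$ and adding one monomial at a time, expressing $c=a+b$ as
\[ bu=a,\qquad u+1=u',\qquad bu'=c. \]
Introduce an unknown for each intermediate value, using the same one for the
final values of the two sides. After the substitution $y_0=s$, $y_i=sx_i$, the
monomials have positive degree in $s$, the partial sums have degree $\delta+1$,
and $u,u'$ have degree one.
\end{proof}

A \emph{diagram} is a finite graph without loops, with a finite set of
\emph{marks} at each vertex. Each edge carries a matching between some of the
marks at its two ends. Parallel edges are allowed. A \emph{realization} in
$\PP^{d-1}$ assigns a point to every mark, subject to two conditions for each
edge. Any $d$ of its matched marks at one end must be linearly independent, and
its matching must be induced by a projective transformation.

The diagram of $\E'$ is assembled from three kinds of pieces.
\begin{itemize}
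\item An unknown $y$ has two vertices $v_y$ and $v'_y$. Each carries the mark
$\infty$ and the formal symbols $a+by$ for integers $0\le a,b\le6$. Five edges
join $v_y$ to $v_y'$, with matchings
\begin{equation}\label{fivemaps}
z\mapsto z,\qquad z\mapsto z+1,\qquad z\mapsto z+y,\qquad
z\mapsto2z,\qquad z\mapsto yz.
\end{equation}
Each fixes $\infty$ and is defined wherever the formal image is again a mark.
\item An equation $y_i+1=y_j$ has an edge from $v_{y_i}$ to $v_{y_j}$, matching
$(\infty,0,1,2,1+y_i)$ with $(\infty,0,1,2,y_j)$. Here $i\ne j$ by construction.
\item An equation $y_iy_j=y_k$ has a new vertex with marks
$\infty,0,1,2,\xi,\xi',\zeta$. It is joined to $v_{y_i}$, $v_{y_k}$ and $v_{y_j}$
by the matchings
\begin{align*}
(\infty,0,1,2,y_i,2y_i)&\mapsto(\infty,0,1,2,\xi,\xi'),\\
(\infty,0,1,2,y_k)&\mapsto(\infty,0,1,2,\zeta),\\
(\infty,0,1,2,y_j)&\mapsto(\infty,0,\xi,\xi',\zeta).
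\end{align*}
\end{itemize}
Call a solution of $\E'$ \emph{general} if no coordinate equals $a/b$ with
integers $|a|\le6$ and $1\le b\le6$. By Lemma \ref{normal}, each $x\in X$ comes
from a general solution, which can be taken real if $x$ is real. A general
solution gives the \emph{standard realization} in $\PP^1$, in which the marks are
placed at their numerical values, with $\xi=y_i$, $\xi'=2y_i$ and $\zeta=y_k$. In it
the marks at each vertex are distinct.

Conversely, consider any realization over $K$ with $d=2$ or $d=3$. The \emph{line
of a vertex} is $\PP^1$ itself if $d=2$, and the pencil of lines through its mark
$\infty$ if $d=3$. The marks other than $\infty$ give points on this line, and each
edge induces an isomorphism between the lines of its ends. Use the coordinate in
which the marks $0,1,2$ lie at $0,1,2$. The \emph{value} of the unknown $y$ is the
coordinate of the mark $y$ at $v_y$.

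Identify the spaces at $v_y$ and $v_y'$ by the first edge in (\ref{fivemaps}). The
other four edges become elements $T,U,D,M$ of $\mathrm{PGL}_d(K)$, in that order.

\begin{prop}\label{rigid}
The values lie in $K^*$ and solve $\E'$. The eigenvalue of $M$ at the mark
$\infty$, divided by its eigenvalue at the mark $0$, equals $y^{d-1}$.
\end{prop}

\begin{proof}
The relations
\begin{equation}\label{relations}
DT=T^2D,\qquad TU=UT,\qquad MT=UM
\end{equation}
hold on the marks $\infty,0,1,2$. These are in general position, so the relations
hold in $\mathrm{PGL}_d(K)$.

Consider the induced maps on the line of $v_y$, where the marks $a+by$ are
distinct. There $T$ is conjugate to $T^2$, and $T^3\ne1$. If $T$ were
diagonalizable with eigenvalue ratio $\lambda$, then $\lambda^2=\lambda^{\pm1}$, so
$\lambda^3=1$, which is impossible. Hence $T$ is parabolic. As it sends $0$ to $1$
and $1$ to $2$, it is $z\mapsto z+1$. Since $U$ commutes with $T$, it is also a
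translation. So $y$ is finite and non-zero, and the mark $a+by$ has coordinate
$a+by$. From the images of $0,1,2$ we get $D(z)=2z$ and $M(z)=yz$.

An edge that matches $0,1,2$ with $0,1,2$ preserves coordinates. This gives the
equations $y_i+1=y_j$. At the vertex of a product equation it gives $\xi=y_i$,
$\xi'=2y_i$ and $\zeta=y_k$. The third edge there is then $z\mapsto y_iz$, whence
$y_k=y_iy_j$.

For $d=2$, the mark $\infty$ is fixed by $T$, so it is the point at infinity, and
the eigenvalue ratio is $y$. For $d=3$, choose a basis $e_0,e_1,e_2$ such that
$e_0$ and $e_2$ represent the marks $0$ and $\infty$, and $e_0+ze_1$ has coordinate
$z$ in the pencil. Then $T,U,D,M$ are lower triangular. Scale them to have top
left entry $1$, so that (\ref{relations}) holds for the matrices. The diagonal of
$T$ is $(1,1,\theta)$, and that of $M$ is $(1,y,\mu)$. We must show that $\mu=y^2$.

The first relation gives $\theta=\theta^2$, so $\theta=1$. Let $(1,\kappa)$ be the
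subdiagonal of $T$. If $\kappa=0$ then $(T-\mathrm{Id})^2=0$, and the marks $0,1,2$
would be dependent. So $\kappa\ne0$. By the third relation, $U$ is unipotent with
subdiagonal $(y,\kappa\mu/y)$. The bottom left entries in the second relation now
give $\kappa y=\kappa\mu/y$.
\end{proof}

\section{Universality of Tree Models}

We now encode the diagram of $\E'$ in the support of a table. Let $\cB$ be the set
of all marks, and let $v(b)$ be the vertex of $b\in\cB$. Let $\cA$ be the disjoint
union of the matchings, so that $a\in\cA$ is a matched pair on an edge $e(a)$. Let
$\cH$ be the set of \emph{flags} $\eta=(e,v)$, where $v=v(\eta)$ is an end of the
edge $e=e(\eta)$. Put
\[ Z\;=\;\bigl\{(a,\eta,b)\;:\;b\hbox{ belongs to the pair }a,
\hbox{ and }\eta=(e(a),v(b))\bigr\}. \]
These are the data for $d=2$.

For $d=3$ we enlarge them. For each matched pair $a$, add a twin $a^*$ to $\cA$,
with $e(a^*)=e(a)$. Add a new mark $b_a$ to $\cB$, placed alone at a new vertex
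$v_a$, and add the formal flag $\eta_a=(e(a),v_a)$ to $\cH$. Add to $Z$ the triple
$(a^*,\eta,b)$ for each original triple $(a,\eta,b)$, and also the triple
$(a^*,\eta_a,b_a)$.

\begin{prop}\label{decode}
Let $d\in\{2,3\}$, and let $P$ be a table over $K$ of the form (\ref{factor}) whose
set of zeros is $Z$. If $d=3$, assume that its non-zero entries lie in $K_+$. Then
the points $q_b$ of the original marks realize the diagram. For the resulting
solution of $\E'$, each $y_j^{\,d-1}$ is a Laurent monomial in the non-zero entries
of $P$, with exponents independent of $P$.
\end{prop}

\begin{proof}
Take an original flag $\eta=(e,v)$ and $d$ distinct matched pairs $a_i$ of $e$,
with marks $b_i$ at $v$. The matrix $(P(a_i,\eta,b_j))$ vanishes exactly on its
diagonal. Its determinant is non-zero: for $d=2$ this is clear, and for $d=3$ it
is a sum of two elements of $K_+$. Hence $G_\eta$ is invertible and the $q_{b_j}$
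are independent.

If $d=2$, the kernel of $\ell_a$ has dimension one. If $d=3$, the same is true of
the common kernel of $\ell_a$ and $\ell_{a^*}$. Indeed, $\ell_{a^*}$ is non-zero and
annihilates $G_{\eta_a}q_{b_a}$, while $\ell_a$ does not.

Let $\eta,\eta'$ be the two original flags of $e$, and let $a=(b,b')$ be a pair of
$e$. Both $G_\eta q_b$ and $G_{\eta'}q_{b'}$ lie in this kernel. Applying
$\ell_{a'}$ for another pair $a'$ of $e$ gives
\[ G_{\eta'}^{-1}G_\eta\,q_b\;=\;\frac{P(a',\eta,b)}{P(a',\eta',b')}\;q_{b'}. \]
So the matching is projective. The formula also shows that the two eigenvalues in
Proposition \ref{rigid} are Laurent monomials in the entries of $P$.
\end{proof}

To construct such tables inside the model we use the following family.

\begin{lem}\label{sumprod}
Partition the leaves of $\tau$ into $L,C,R$, where each of $L$ and $R$ is a side of
an edge. For any complex functions $u_i$ on the alphabets, $V_2$ contains the table
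\[ z_\sigma\;=\;\Bigl(\sum_{i\in L}u_i(\sigma_i)\Bigr)
\Bigl(\sum_{i\in R}u_i(\sigma_i)\Bigr)\;-\;\prod_{i\in C}u_i(\sigma_i). \]
\end{lem}

\begin{proof}
An edge either separates $L$ from $R$, or has a side contained in one of $L,C,R$.
In the first case each of the two terms has rank $\le1$. In the second, $z$ is an
affine function of a single partial sum or partial product over that side. Now
apply Lemma \ref{facts}(2).
\end{proof}

Consider the five-leaf tree with splits $12|345$ and $123|45$, and with alphabets
$\cA,\cH,\cH,\cH,\cB$. Call the words $(a,\eta,\eta,\eta,b)$ with $(a,\eta,b)\in Z$
\emph{forbidden}.

\begin{prop}\label{encode}
Let $d\in\{2,3\}$, and let $y$ be a general solution of $\E'$, complex if $d=2$ and
real if $d=3$. There is a table $p\in V_d$ that vanishes exactly on the forbidden
words and is non-negative if $d=3$. On $P(a,\eta,b)=p(a,\eta,\eta,\eta,b)$, the
monomials of Proposition \ref{decode} take the values $y_j^{\,d-1}$.
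\end{prop}

\begin{proof}
Let $z_b\in\PP^1$ be the position of the mark $b$ in the standard realization. For
an edge $e$ from $v$ to $v'$, let $\gamma_{(e,v)}$ be the transformation inducing
its matching, and let $\gamma_{(e,v')}$ be the identity. The two marks of a pair
$a$ then have a common image $z_a$. If $d=3$, put $z_{a^*}=z_{b_a}=z_a$, and let
$\gamma_{\eta_a}$ be the identity.

Choose independent generic elements $c_v,c_e\in\mathrm{PGL}_2$ for all vertices and
edges, real if $d=3$. Define numbers $\alpha_a,\beta_b,\lambda_\eta,\nu_\eta$ and
$\mu_\eta\ne0$ by
\[ \alpha_a=c_{e(a)}(z_a),\qquad \beta_b=c_{v(b)}(z_b),\qquad
\psi_\eta(z):=c_{e(\eta)}\gamma_\eta c_{v(\eta)}^{-1}(z)
=\lambda_\eta+\frac{\mu_\eta}{z-\nu_\eta}. \]
By Lemma \ref{sumprod}, the variety $V_2$ contains the table
\begin{equation}\label{table}
z(a,\eta_1,\eta_2,\eta_3,b)\;=\;
(\alpha_a-\lambda_{\eta_1})(\beta_b-\nu_{\eta_3})-\mu_{\eta_2}.
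\end{equation}
When all three flags equal $\eta$, this entry vanishes if and only if
$\psi_\eta(\beta_b)=\alpha_a$.

Suppose that an entry of (\ref{table}) vanishes identically in the $c_v$ and $c_e$.
Then both factors in its first term are non-zero. Following $c_{e(a)}$ by a
translation shifts $\alpha_a$, and shifts $\lambda_\eta$ exactly when
$e(\eta)=e(a)$. The numbers $\beta_b,\mu_\eta,\nu_\eta$ do not change. Hence
$e(\eta_1)=e(a)$. Translating $c_{v(b)}$ shows in the same way that
$v(\eta_3)=v(b)$. Following $c_{e(a)}$ or $c_{v(b)}$ by a dilation now scales the
first term, so it must scale $\mu_{\eta_2}$ too. Hence $\eta_2=(e(a),v(b))$.

If $\eta_1\ne\eta_2$, then $v(\eta_1)\ne v(b)$. In that case $c_{v(\eta_1)}$ enters
only through $\lambda_{\eta_1}=\psi_{\eta_1}(\infty)$, which it moves. This is
impossible. If $\eta_3\ne\eta_2$, the same argument applies to $c_{e(\eta_3)}$ and
$\nu_{\eta_3}=\psi_{\eta_3}^{-1}(\infty)$. So all three flags equal
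$\eta=(e(a),v(b))$, and the vanishing says that $\gamma_\eta(z_b)=z_a$.

Recall that the marks at each vertex are distinct. It follows that the zeros of
(\ref{table}) are the forbidden words and, if $d=3$, the words
$(a,\eta_a,\eta_a,\eta_a,b_a)$. For $d=2$ we take $p=z$.

Now let $d=3$, and let $\epsilon$ be a small real number. Redefine
$\beta_{b_a}=\psi_{\eta_a}^{-1}(\alpha_a+\epsilon)$. Write $z^{\epsilon}$ for the
expression (\ref{table}) with $\alpha_a+\epsilon$ in place of $\alpha_a$. Put $p=z^2$
on the words that start with an original pair. On the words that start with a
twin, put
\begin{equation}\label{secant}
p\;=\;z\,z^{\epsilon}\;=\;
-\tfrac12\,z^2+2\,(z^{\epsilon/2})^2-\tfrac12\,(z^{\epsilon})^2 .
\end{equation}
Thus $p$ is obtained from the square of a table as in Lemma \ref{sumprod} by a
linear map at the first leaf. So $p\in V_3$ by Lemma \ref{facts}.

At $\epsilon=0$ we have $p=z^2$, and its positive entries remain positive for small
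$\epsilon\ne0$. The zeros coming from the original triples of $Z$ and their twins
persist, since $z$ still vanishes there. At $(a,\eta_a,\eta_a,\eta_a,b_a)$ we now
have $z\ne0$ and $z^\epsilon=0$. So that entry is positive and the entry of its twin
is zero. Hence $p$ is non-negative with the required support.

In the factorization (\ref{factor}) of $P$ we may take $q_b=(1,\beta_b)$ if $d=2$,
and $q_b=(1,\beta_b,\beta_b^2)$ if $d=3$. Projecting a conic from one of its points
preserves cross-ratios. So in both cases the values of this realization are the
given $y_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For (i) take $d=2$. For (ii) take $d=3$, and replace each $x_i$ in $\E$ by $x_i^2$
before applying Lemma \ref{normal}. In both cases let $\phi$ have coordinates
$y_i^{\,d-1}/y_0^{\,d-1}$ for $1\le i\le r$, written as monomials by Proposition
\ref{decode}.

\emph{Five leaves and $l=d$.} Let $S$ be the set of words that are not forbidden.
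For $p\in V_S$, the flattenings at the first and last leaves show that $P$ has the
form (\ref{factor}). Propositions \ref{decode} and \ref{encode} give $\phi(V_S)=X$
in case (i), and $\phi(V_S^+)=X\cap\R^r_{>0}$ in case (ii).

\emph{Any large tree, with binary alphabets and $l=d$.} Let $m$ bound the sizes of
$\cA,\cH,\cB$, and let $n\ge15m$. A rooted binary tree with at least $k$ leaves has
a rooted subtree with at least $k$ and fewer than $2k$ leaves. Use this with $k=3m$
to find a side $L$. Regard its complement as rooted at the separating edge, and
find in it a side $R$ in the same range. The remaining set $C$ has at least $3m$
leaves. With $k=m$, find sides $L_1\subset L$ and $R_1\subset R$. Each of
\[ L_1,\quad L\setminus L_1,\quad C,\quad R\setminus R_1,\quad R_1 \]
has at least $m$ leaves.

Give each letter of the $j$th alphabet its own leaf in the $j$th of these sets, and
call the other leaves spare. A five-letter word is \emph{coded} by placing $1$ at
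its five leaves and $0$ at the other non-spare leaves. Let $S$ consist of the binary
words whose non-spare part is not the code of a forbidden word. For $p\in V_S$, read
off $P$ from the codes, with $0$ at the spare leaves. The flattenings at $L_1$ and
$R_1$ give (\ref{factor}), so Proposition \ref{decode} applies as before.

For the reverse inclusion we modify (\ref{table}). Each of its four additive
ingredients takes values $u_i$ indexed by the leaves of one alphabet. Replace that
ingredient, and also the ingredient $\mu_{\eta_2}$, by
\[ \sum_i\sigma_iu_i+\Bigl(\sum_i\sigma_i-1\Bigr)s
\qquad\hbox{and}\qquad s^{\sum_i\sigma_i-1}\prod_i\mu_i^{\sigma_i} \]
respectively, with a separate generic real number $s$ for each of the five alphabets.
The new table lies in $V_2$ by Lemma \ref{sumprod}, and on codes it agrees with
(\ref{table}).

Every other entry is non-zero. If the middle alphabet has $\sum\sigma_i\ne1$, then
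the second term depends on its $s$ and the first does not. Otherwise one factor of
the first term is a non-constant affine function of the numbers $s$. That term is
then zero or non-constant, while the second term is a non-zero constant.

For $d=3$ we square this table, move the $\beta_{b_a}$ as before, and apply the linear
combination (\ref{secant}) to the letter $1$ at the leaf of each twin. The result
lies in $V_3$. On codes it agrees with Proposition \ref{encode}. The coefficients in
(\ref{secant}) sum to one, so the other entries are positive for small $\epsilon$.

\emph{More states and letters.} Add $l-d$ new letters to every alphabet, and add to
$S$ the $l-d$ constant words in these letters. For the general Markov model with
$d=3$, one further letter is left unused. Our tables, extended by $1$ on the new
constant words and by $0$ elsewhere, lie in $V_l$ by Lemma \ref{facts}(3).
Conversely, a flattening of any table with this support is block diagonal, with
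$l-d$ new non-zero blocks of size one. If it has rank $\le l$, the old block has rank
$\le d$. So the images under $\phi$ are unchanged.

\emph{The remaining claims of (i).} Fix the auxiliary constants used for a point of
$X$. The table we constructed is then a rational function of $x$, with support $S$ on
a neighborhood of that point in $X$. This is the section. By Lemma \ref{noise}, we
have $w_S\in\T(I_f)$ if and only if $X\ne\emptyset$, and $\phi$ maps the zero set of
$\ini_{w_S}(I_f)$ in the torus onto $X$. The tropical variety of this initial ideal
is the star at $w_S$, and tropicalization commutes with monomial maps
\cite[Lemma 3.3.6 and Corollary 3.2.13]{MS}.

\emph{The remaining claims of (ii).} A positive point of $X$ gives
$w_S\in\T^+(I_f)$ by Lemma \ref{noise}. Conversely, if $w_S\in\T^+(I_f)$, then Lemma
\ref{noise} and Proposition \ref{decode} give a solution $x\in K_+^r$ of $\E$. Leading
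terms cannot cancel in $x_1+\cdots+x_r=c$, so $\val(x_i)\ge0$ for all $i$. The
constant terms form a non-negative real solution, which is positive by hypothesis.
\end{proof}

\section{Complexity and Positive Parameterizations}

\begin{proof}[Proof of Corollary \ref{complexity}]
(i) By Proposition \ref{two} and its proof, it suffices to test whether two rows of
each flattening generate the others tropically. Try all pairs $\rho_0,\rho_1$. A row
$\rho$ is generated if and only if $\rho=\min(c_0+\rho_0,c_1+\rho_1)$, where $c_j$ is
the largest entry of $\rho-\rho_j$.

(ii) Polynomial equations over $\C$ reduce to equations $x=1$, $x+x'=x''$ and
$xx'=x''$. Writing each unknown as a difference of two non-zero unknowns gives a
system $\E$ of polynomial size. The five-leaf table $w_S$ of Theorem \ref{main}(i) is
computed from it in polynomial time. Changing one flag in a forbidden word gives a
word of $S$, so $w_S$ is the indicator table of the forbidden words. A forbidden
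word is determined by its letters on the larger side of any edge. So all flattenings
of $w_S$ have tropical rank $\le2$, by the first observation in Section 2.

(iii) It is $\exists\R$-complete to decide whether equations of the forms $x=1$,
$x+x'=x''$ and $xx'=1$ in $m$ unknowns have a solution in $[1/2,2]^m$ \cite{AAM}. Give
each unknown $x$ a partner $\bar x$ with $(4x-5)^2+(4\bar x-5)^2=9$. Add one more
unknown, and require that the sum of all unknowns be $5m$. The new system has a real
solution exactly when the given instance is solvable, and all its real solutions are
positive. Apply Theorem \ref{main}(ii). As in (ii), $w_S$ is a $0/1$-table.
\end{proof}

\begin{proof}[Proof of Corollary \ref{param}]
The case $l=2$ is Proposition \ref{two}. For $l\ge3$, apply Theorem \ref{main}(ii) to
the curve $X$ of genus one given by $x_2^2=x_1^3+1$. Let $\Phi$ be the linear map
given by the exponents of $\phi$. Let $f'$ be any positive polynomial map into $V$,
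with tropical morphism $g'$.

We claim that $\Phi$ vanishes on $\mathrm{image}(g')$ near $w_S$. This image is a
finite union of closed cones $g'(\Gamma)$, where $\Gamma$ runs over the normal fan of
the Newton polytope of $f'$ \cite[Theorem 2]{PS}. So it suffices to treat a cone
$\Gamma$ containing a point $u$ with $g'(u)=w_S$. For positive $s$, the limit of
$f'(t^{u_1}s_1,t^{u_2}s_2,\ldots)$ as $t\to0$ lies in $V_S^+$. Its entries on $S$ are
the initial forms $\ini_u(f'_\sigma)(s)$. Composing with $\phi$ gives a rational map
from an affine space to $X$, and such a map is constant.

Now let $u'\in\Gamma$. Some monomial of $f'_\sigma$ minimizes both $u$ and $u'$, so the
least $u'$-weight in $\ini_u(f'_\sigma)$ is $g'_\sigma(u')$. Taking $u'$-weights in the
constant map gives $\Phi(g'(u'))=0$, as claimed.

By Tarski's principle, the surjectivity in Theorem \ref{main}(ii) also holds over the
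real Puiseux series. Choose a non-negative point $p$ of the stratum over that field
with $\phi(p)=(t,\sqrt{1+t^3})$. Replace $t$ by $t^{1/k}$ in $p$, and then apply
(\ref{noisy}) with positive off-diagonal entries. This gives a positive real Puiseux
point of $V$. Its valuation $w^{(k)}\in\T^+(I_f)$ has entries
\[ w^{(k)}_\sigma\;=\;\min_{\rho\in S}\,
\bigl(\mathrm{dist}(\sigma,\rho)+\val(p_\rho)/k\bigr). \]
These tables converge to $w_S$, and $\Phi(w^{(k)})=(1/k,0)$ for large $k$. By the
claim they eventually lie outside $\mathrm{image}(g')$. So
$\mathrm{image}(g')\ne\T^+(I_f)$.

Finally, if $f'$ mapped the positive orthant onto the positive points of $V$, it would
do so over the real Puiseux series too. Then each $w^{(k)}$ would lie in
$\mathrm{image}(g')$, which we have just excluded.
\end{proof}

\section{Summary: A Trees -- Projective Geometry Dictionary}

In a tree model with $l$ states, the letters at one leaf are points of $\PP^{l-1}$,
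and the letters at another leaf are hyperplanes. The letters observed between them
select a linear map. A vanishing coordinate says that this map carries a given point
into a given hyperplane. A single flattening records only incidences of points and
hyperplanes. The tree also requires that one map serve many points at once, and this
is enough to carry out arithmetic on the projective line.

For a non-negative table, the incidences lie on the boundary of a convex set. With
two states that set is a segment, and its two endpoints generate everything. This is
why flattenings describe the positive tropical variety. With three states the points
can lie on a conic, where each of them is extreme, and the projective line returns
with all of its arithmetic.

Our universality statements concern monomial images of strata. We have not shown that
the strata are stably equivalent to $X$, as they are in Mn\"ev's theorem. The
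constructions also use different matrices on different edges, so they leave Problem 6
open for the homogeneous models of \cite{PS}.

\begin{thebibliography}{99}

\bibitem{AAM} M.~Abrahamsen, A.~Adamaszek and T.~Miltzow, The art gallery problem is
$\exists\R$-complete, \emph{J. ACM} 69 (2022).

\bibitem{ACY} A.~Al Ahmadieh, M.~Cai and J.~Yu, Real and positive tropicalizations of
symmetric determinantal varieties, arXiv:2409.17462.

\bibitem{AR} E.~Allman and J.~Rhodes, Phylogenetic ideals and varieties for the general
Markov model, \emph{Adv. Appl. Math.} 40 (2008), 127--148.

\bibitem{ARSZ} E.~Allman, J.~Rhodes, B.~Sturmfels and P.~Zwiernik, Tensors of
nonnegative rank two, \emph{Linear Algebra Appl.} 473 (2015), 37--53.

\bibitem{BLS} M.-C.~Brandenburg, G.~Loho and R.~Sinn, Tropical positivity and
determinantal varieties, arXiv:2205.14972.

\bibitem{CR} J.~Cohen and U.~Rothblum, Nonnegative ranks, decompositions, and
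factorizations of nonnegative matrices, \emph{Linear Algebra Appl.} 190 (1993),
149--168.

\bibitem{DSS} M.~Develin, F.~Santos and B.~Sturmfels, On the rank of a tropical matrix,
in \emph{Combinatorial and Computational Geometry}, MSRI Publ. 52, 2005, 213--242.

\bibitem{DF} J.~Draisma and B.~Frenk, Tropically unirational varieties, arXiv:1205.0398.

\bibitem{Gra} L.~Grasedyck, Hierarchical singular value decomposition of tensors,
\emph{SIAM J. Matrix Anal. Appl.} 31 (2010), 2029--2054.

\bibitem{KM} M.~Kapovich and J.~Millson, On representation varieties of Artin groups,
projective arrangements and the fundamental groups of smooth complex algebraic
varieties, \emph{Publ. Math. IH\'ES} 88 (1998), 5--95.

\bibitem{KR} K.~Kim and F.~Roush, Kapranov rank vs.\ tropical rank,
\emph{Proc. Amer. Math. Soc.} 134 (2006), 2487--2494.

\bibitem{MS} D.~Maclagan and B.~Sturmfels, \emph{Introduction to Tropical Geometry},
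Graduate Studies in Mathematics 161, Amer. Math. Soc., 2015.

\bibitem{Mnev} N.~Mn\"ev, The universality theorems on the classification problem of
configuration varieties and convex polytopes varieties, in \emph{Lecture Notes in
Math.} 1346, Springer, 1988, 527--543.

\bibitem{PS} L.~Pachter and B.~Sturmfels, Tropical geometry of statistical models,
\emph{Proc. Natl. Acad. Sci. USA} 101 (2004), 16132--16137. Numbering as in
arXiv:q-bio/0311009.

\bibitem{RG} J.~Richter-Gebert, \emph{Realization Spaces of Polytopes}, Lecture Notes in
Math. 1643, Springer, 1996.

\bibitem{SW} D.~Speyer and L.~Williams, The tropical totally positive Grassmannian,
\emph{J. Algebraic Combin.} 22 (2005), 189--210.

\bibitem{ZS} P.~Zwiernik and J.~Smith, Implicit inequality constraints in a binary tree
model, \emph{Electron. J. Stat.} 5 (2011), 1276--1312.

\end{thebibliography}

\end{document}
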